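# REGRESSION NEAR A POLYNOMIAL MODEL: THE MINIMAX SUPREMUM NORM ERROR

Claude

*Autonomous unpublished manuscript*

A function on $[0,1]$, within uniform distance $\delta$ of the polynomials of order $k$, is estimated from $n\ge k\log k$ observations with independent standard normal errors. The design may be sequential. Put $s=(2k\log k/n)^{1/2}$ and consider a fixed quantile of the supremum norm error. Its exact asymptotic minimax value is found for $k\to\infty$ with $\delta/s$ fixed. Uniformly in $\delta$, the minimax value is $s+(4/\pi^2)\delta\log_+(s/\delta)+O(\delta+s\log\log k/\log k)$. A single polynomial estimate of order $k$ attains this formula without knowing $\delta$. It follows that, if the stochastic term of an error bound is kept optimal to relative order $\log\log k/\log k$, the factor multiplying the approximation error can be reduced to $(4/\pi^2+o(1))\log\log k$ and no further.

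## 1. Introduction.

Let $d_k(f)$ be the distance of $f$, in the supremum norm $\|\ \|$, from the space $\mathscr P_k$ of polynomials of degree less than $k$. Fabian (1988) estimates $f$ by interpolating averages of observations taken at $k$ expanded Chebyshev points. His Theorem 2.8 bounds the error by $(1+\Lambda_k)d_k(f)$ plus a stochastic term, where $\Lambda_k\sim(2/\pi)\log k$ is the Lebesgue constant. We ask how far such a bound can be improved when every design and every estimate is allowed.

Suppose there are $n$ observations with independent standard normal errors. Let $Q_\beta$ denote the $\beta$ quantile, for a fixed $\beta\in(0,1)$, and put

$$s=\sqrt{\frac{2k\log k}{n}},\qquad \varepsilon=\frac{\log\log k}{\log k}.$$

The bounds in question have the form

$$Q_\beta\|Y-f\|\le C\,d_k(f)+v\,s\qquad\text{for all continuous } f. \tag{1.1}$$

Fabian's estimate has $C=1+\Lambda_k$ and $v=1+O(\varepsilon)$, and no procedure has $v$ below $1-O(\varepsilon)$ (Remark 3.5 and Lemma 5.1). So the question concerns $C$.

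For least squares, bounds involving a Lebesgue constant are given by Belloni, Chernozhukov, Chetverikov and Kato (2015) and, at Chebyshev points, by Matsuda and Nakatsukasa (2024). A bounded $C$ is possible if the stochastic term may grow by a constant factor. De la Vallée Poussin sums achieve this, and Maran and Szepesvári (2026) obtain it for a uniform random design by optimizing the weights of such sums. Their lower bounds concern least squares and ridge estimates.

Lower bounds for all methods are known when the errors are adversarial. Kane, Karmalkar and Price (2017) recover a polynomial to within slightly more than twice the size of the perturbation, and they show that a polynomial estimate cannot always achieve the factor $1.09$. Meyer, Musco, Musco, Woodruff and Zhou (2023) show that point evaluations cannot guarantee an error below $2d_k(f)$. These results leave open whether a bounded $C$ is compatible with an asymptotically optimal stochastic term.

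We show that it is not, and we determine the rate of exchange. Let $R(\delta)$ be the minimax value of $Q_\beta\|Y-f\|$ over the class $d_k(f)\le\delta$, with sequential designs and arbitrary estimates allowed. Suppose $k\to\infty$ and $n\ge k\log k$. Then, for fixed $t\ge0$,

$$\frac{R(ts)}s\to\rho(t)=t+\inf_K\{t\|K\|_1+\|K\|_2\}, \tag{1.2}$$

where the kernels $K$, specified in Section 2.3, have Fourier transform 1 on $[-\pi,\pi]$. Uniformly in $\delta\ge 0$,

$$R(\delta)=s+\frac4{\pi^2}\,\delta\log_+\frac s\delta+O(\delta+\varepsilon s). \tag{1.3}$$

Under the same conditions we find the limit of the least $C$ in (1.1) for every fixed $v>1$. When $v-1$ lies between a sufficiently large multiple of $\varepsilon$ and 1, the least $C$ is

$$\frac4{\pi^2}\log\frac1{v-1}+O(1). \tag{1.4}$$

At the lower end of this range, Fabian's $(2/\pi)\log k$ is replaced by $(4/\pi^2+o(1))\log\log k$.

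The class $d_k(f)\le\delta$ is an approximately linear model in the sense of Sacks and Ylvisaker (1978), who study linear estimation of linear functionals. Exact supremum norm constants were found for Hölder classes by Korostelev (1993) and Donoho (1994). We take from them the connection with optimal recovery and the use of many separated perturbations. In our problem the rate is the parametric one and the design is free. To obtain (1.4) in its whole range, the term $s$ must also be controlled to relative order $\varepsilon$.

Section 2 studies the extremal problem in (1.2).

Section 3 treats linear estimates, which give the upper bound in (1.2). Their order exceeds $k$.

Section 4 constructs a nonlinear estimate with values in $\mathscr P_k$. It depends on neither $\delta$ nor $v$, and it attains (1.3) and (1.4). We do not claim that it attains the exact constant in (1.2).

Section 5 proves the lower bound, which holds for every $n$.

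Section 6 combines these results. They concern large $k$, and the constants in the remainders are not evaluated, so they do not replace Fabian's tables for $k\le15$.

## 2. An extremal problem for kernels.

**2.1. *Notation.*** We write $L=\log k$, so that $\varepsilon=(\log L)/L$, and $\log_+x=\max(\log x,0)$. The expression $t\log_+(1/t)$ is 0 at $t=0$. The letter $c$ denotes positive constants that may change from line to line. They are absolute unless a dependence is stated.

We substitute $x=(1+\cos(\pi u/k))/2$ and regard functions of $x\in[0,1]$ as functions of $u\in[0,k]$. This preserves $\|\ \|$, and $\mathscr P_k$ becomes the span of $\cos(\pi ju/k)$, $0\le j<k$. The norms $\|\ \|_1$ and $\|\ \|_2$ are taken on the real line, and $\hat K(\omega)=\int K(u)e^{-i\omega u}du$.

**2.2 ASSUMPTION.** The observations are $y_i=f(u_i)+\xi_i$, $i=1,\dots,n$, with $\xi_i$ independent standard normal. Each $u_i$ is a measurable function of the earlier observations and of an independent randomization. The estimate $Y$ is a bounded function, jointly measurable in its argument and the data, and the errors $\|Y-f\|$ are random variables.

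A design together with an estimate is called a procedure. We set

$$R(\delta)=\inf\sup\{Q_\beta\|Y-f\|:\ f\text{ continuous},\ d_k(f)\le\delta\},$$

the infimum being over all procedures. A known error variance $\sigma^2$ is covered by replacing $s$ with $\sigma s$.

**2.3. *Kernels.*** For an even, real, Lipschitz function $w$ with compact support, put

$$K_w(u)=\int_0^\infty w(z)\cos(\pi zu)\,dz,\qquad \Lambda(w)=\|K_w\|_1,\qquad v(w)=\|K_w\|_2 .$$

Both $K_w$ and $uK_w$ are square integrable, so $\Lambda(w)$ is finite. We have $\hat K_w(\pi z)=w(z)$ and $v(w)^2=\int_0^\infty w^2$. Let $\mathscr W$ be the set of such $w$ that equal 1 on $[-1,1]$. For $t\ge0$ and $v>1$, define

$$J(t)=\inf_{w\in\mathscr W}\{t\Lambda(w)+v(w)\},\qquad \rho(t)=t+J(t),$$

$$\Phi(v)=\inf\{\Lambda(w):w\in\mathscr W,\ v(w)\le v\}.$$

The function $J$ is concave and nondecreasing, and $J(t)\ge1+t$. The function $\Phi$ is convex and nonincreasing.

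Let $w_\eta\in\mathscr W$ fall linearly to 0 on $[1,1+\eta]$ and vanish beyond. This gives the de la Vallée Poussin kernel

$$K_{w_\eta}(u)=\frac{2\sin(\pi(1+\eta/2)u)\,\sin(\pi\eta u/2)}{\pi^2\eta u^2},\qquad v(w_\eta)^2=1+\frac\eta3 .$$

In particular, $\Phi$ is finite. Recall that, for $T\ge1$,

$$\int_{-T}^{T}\left|\frac{\sin\pi u}{\pi u}\right|du=\frac4{\pi^2}\log T+O(1). \tag{2.3.1}$$

Bounding $|\sin(\pi\eta u/2)|$ by $\pi\eta|u|/2$ for $|u|\le1/\eta$, and by 1 elsewhere, gives the classical estimate

$$\Lambda(w_\eta)\le\frac4{\pi^2}\log\frac1\eta+c,\qquad 0<\eta\le1. \tag{2.3.2}$$

The triangle $(1-|z|/\eta)_+$ has a nonnegative kernel with integral 1. The sum of its two translates centered at $\pm a$ has this kernel multiplied by $2\cos\pi au$. Thus

$$\Lambda(w)\le2\quad\text{if } w \text{ is a symmetric pair of triangles of height 1}. \tag{2.3.3}$$

Writing $w_\eta$ as a difference of two triangles centered at 0 gives $\Lambda(w_\eta)\le1+2/\eta$ for all $\eta>0$.

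**2.4 LEMMA.** *For all $t\ge0$,*

$$\Big|J(t)-1-\frac4{\pi^2}\,t\log_+\frac1t\Big|\le ct. \tag{2.4.1}$$

PROOF. Letting $\eta\to0$ shows that $J(0)=1$. For $t>0$, the upper bound follows from (2.3.2) with $\eta=\min(t,1)$.

For $t\ge1/2$, the lower bound follows from $J\ge1$. Let $t<1/2$, $w\in\mathscr W$ and $v=v(w)$. The $L_2$ distance between $K_w$ and $\sin(\pi u)/(\pi u)$ is $(v^2-1)^{1/2}$. By (2.3.1) with $T=1/t$ and the Schwarz inequality,

$$t\Lambda(w)+v\ge\frac4{\pi^2}\,t\log\frac1t-ct+v-\sqrt{2t(v^2-1)}.$$

Finally, $v-\sqrt{2t(v^2-1)}\ge\sqrt{1-2t}\ge1-2t$. □

**2.5 LEMMA.** *For every $t>0$ there is a real, even, continuous function $\varphi$, with Fourier transform supported in $[-\pi,\pi]$, such that*

$$\varphi(0)=J(t),\qquad |\varphi|\le c(1+t),\qquad \int(|\varphi|-t)_+^2\le1. \tag{2.5.1}$$

PROOF. Give $L_1\oplus L_2$ the norm $t\|\ \|_1+\|\ \|_2$. The pairs $(K_w,K_w)$, $w\in\mathscr W$, form an affine subspace at distance $J(t)$ from the origin. By the Hahn–Banach theorem there are real functions with $|\varphi_1|\le t$ and $\|\varphi_2\|_2\le1$ such that $\varphi=\varphi_1+\varphi_2$ satisfies

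$$\int\varphi K_w=J(t)\qquad\text{for all } w\in\mathscr W.$$

We may replace $\varphi_1$ and $\varphi_2$ by their even parts. Any even real test function supported outside $[-1,1]$ can be added to $w$, so the even distribution $\hat\varphi$ is supported in $[-\pi,\pi]$.

Fix a smooth $w\in\mathscr W$ that equals 1 near $[-1,1]$. Then $\varphi=\varphi*K_w$ almost everywhere, and we take this continuous version. It has $\varphi(0)=J(t)$ and $|\varphi|\le t\Lambda(w)+v(w)$. Also, $(|\varphi|-t)_+\le|\varphi_2|$ almost everywhere. □

The next lemma describes $\rho$ for large $t$. It is not used in the later proofs.

**2.6 LEMMA.** *As $t\to\infty$, $\rho(t)-2t\sim(225\pi^2t/512)^{1/5}$.*

PROOF. Put $\alpha=(15/(4\pi^4t^2))^{1/5}$ and $a=\pi^2t\alpha^2/2$. The claim is that $J(t)-t\sim a$.

Fix $\theta\in(0,1)$. The function $g(u)=t\cos(\pi\sqrt{u^2-\theta^2\alpha^2})$ is bounded and of exponential type $\pi$. It satisfies $|g|\le t$ for $|u|\ge\theta\alpha$. On the remaining interval, $g-t\sim\pi^2t(\theta^2\alpha^2-u^2)/2$. Hence $\int(|g|-t)_+^2\to\theta^5$.

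For $w\in\mathscr W$ we have $g(0)=\int gK_w$. Indeed, this holds for $g(bu)$ with $0<b<1$, whose spectrum lies inside $(-\pi,\pi)$, and we may let $b\to1$. For large $t$, therefore, $t+\theta^2a\le g(0)\le t\Lambda(w)+v(w)$. This proves the lower bound.

Conversely, take the Epanechnikov kernel $F(u)=3(\alpha^2-u^2)_+/(4\alpha^3)$. It has $\|F\|_1=1$ and $\|F\|_2=4a/5$. In the norm of $C^1[-\pi,\pi]$,

$$1/\hat F(\omega)=1+\alpha^2\omega^2/10+O(\alpha^4).$$

The absolute values of the Fourier coefficients of $\omega^2$ on $[-\pi,\pi]$ sum to $\pi^2$. The remainder is even, so its periodic extension has Lipschitz norm $O(\alpha^4)$. Thus the Fourier coefficients $c_j$ of $1/\hat F$ satisfy $\sum|c_j|\le1+\pi^2\alpha^2/10+O(\alpha^4)$.

The convolution of $\sum c_jF(u-j)$ with $K_{w_\eta}$ is the kernel of a member of $\mathscr W$. Letting $\eta\to\infty$ gives

$$J(t)\le\big(1+\pi^2\alpha^2/10+O(\alpha^4)\big)(t+4a/5)=t+a+o(a).\qquad\square$$

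## 3. Linear estimates.

**3.1 ASSUMPTION.** In Sections 3 and 4, $n\ge kL$ and $u_i=k(i-\frac12)/n$. In the original variable these are the $n$ Chebyshev points.

The functions $\chi_0=1$ and $\chi_j=\sqrt2\cos(\pi ju/k)$, $0<j<n$, are orthonormal for $\langle g,h\rangle=n^{-1}\sum g(u_i)h(u_i)$. If $w$ vanishes outside $(-B,B)$ and $Bk\le n$, put

$$T_wy=\sum_{j\ge0}w(j/k)\langle y,\chi_j\rangle\chi_j .$$

For $w\in\mathscr W$, the operator $T_w$ reproduces $\mathscr P_k$. We also allow the indicator $w_0$ of $(-1,1)$, with $v(w_0)=1$. Then $T_0=T_{w_0}$ is the least squares projection on $\mathscr P_k$.

**3.2 LEMMA.** *If $w$ is even, Lipschitz and zero outside $(-B,B)$, and $Bk\le n$, then for every bounded $e$,*

$$\|T_we\|\le(1+\pi B/L)\,\Lambda(w)\,\|e\|. \tag{3.2.1}$$

PROOF. Bernstein's inequality gives $\|K_w'\|_1\le\pi B\|K_w\|_1$. By Poisson summation,

$$T_we(u)=\frac kn\sum_{i=1}^ne(u_i)\sum_{m\in\mathbb Z}\big[K_w(u-u_i+2km)+K_w(u+u_i+2km)\big].$$

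The arguments of $K_w$ run once through a lattice of spacing $k/n$. The corresponding Riemann sum of $|K_w|$ is at most $\|K_w\|_1+(k/n)\|K_w'\|_1$. □

**3.3 LEMMA.** *Let $w$ be $w_0$ or a member of $\mathscr W$, zero outside $(-B,B)$. Put $v=v(w)$, $G=T_w\xi$ and $\lambda=2L/(vs)$. Let $\nu$ be the probability measure on $[0,k]$ with density proportional to $\exp(\lambda^2\operatorname{Var}G(u)/2)$.*

*If $b$ is a random polynomial of degree at most $Bk$, independent of $G$, and $k$ is large, then with probability at least $1-1/L$,*

$$\|G+b\|\le vs\Big[1+c\varepsilon+\frac1L\log\int e^{\lambda|b|}\,d\nu\Big]. \tag{3.3.1}$$

*Here $c$ and the threshold for $k$ depend only on $w$ and $B$.*

PROOF. We have

$$n\operatorname{Var}G(u)=1+\sum_{j\ge1}w(j/k)^2+\sum_{j\ge1}w(j/k)^2\cos(2\pi ju/k).$$

Since $w^2$ has bounded variation, each sum is at most $kv^2+c$. Summation by parts bounds the second one also by $c/\sin(\pi u/k)$. With $u^*=\min(u,k-u)$, it follows that

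$$\tfrac12\lambda^2\operatorname{Var}G(u)\le L+c+L\min(1,c/u^*).$$

Integrating separately over $u^*\le L$ and $u^*>L$ gives

$$\Omega=\int_0^k\exp\big(\tfrac12\lambda^2\operatorname{Var}G(u)\big)\,du\le ck^2L .$$

Given $b$, the expectation of $\int_0^ke^{\lambda|G+b|}du$ is at most $2\Omega\int e^{\lambda|b|}d\nu$. By Markov's inequality, with probability at least $1-1/L$,

$$\int_0^ke^{\lambda|G+b|}du\le ck^2L^2\int e^{\lambda|b|}d\nu .$$

By Bernstein's inequality, $|G+b|\ge(1-1/L)\|G+b\|$ on a subinterval of $[0,k]$ of length $1/(\pi BL)$. Hence

$$(1-1/L)\lambda\|G+b\|\le2L+3\log L+c+\log\int e^{\lambda|b|}d\nu,$$

which implies (3.3.1). □

**3.4 THEOREM.** *Suppose Assumption 3.1 holds and $w\in\mathscr W$ is fixed. For large $k$ and every bounded $f$, with probability at least $1-1/L$,*

$$\|T_wy-f\|\le(1+\Lambda(w)+c/L)\,d_k(f)+(v(w)+c\varepsilon)\,s, \tag{3.4.1}$$

*where $c$ depends only on $w$.*

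PROOF. Write $f=p+e$ with $p\in\mathscr P_k$ and $\|e\|=d_k(f)$. Then $T_wy-f=T_we-e+T_w\xi$. Use Lemma 3.2, and Lemma 3.3 with $b=0$. □

**3.5 REMARK.** The interpolant of independent normal $(0,k/n)$ errors at $k$ Chebyshev points has the same law as $T_0\xi$, by discrete orthogonality. The expanded Chebyshev points are the Chebyshev points of an interval containing $[0,1]$. Lemma 3.3 therefore bounds the $\beta$ quantile of the stochastic term of Fabian's estimate by $(1+c\varepsilon)s$ for large $k$.

## 4. An adaptive polynomial estimate.

**4.1. *Introduction.*** If $d_k(f)=ts$ with $t$ small, Lemma 2.4 suggests the estimate $T_{w_t}y$. But $t$ is unknown, and this estimate is not in $\mathscr P_k$. Both defects will be repaired by corrections that depend only on the coefficients $\langle y,\chi_j\rangle$ with $j\ge k$.

Such corrections are independent of the least squares error. By Lemma 3.3, their cost is governed by an exponential moment, which can be much smaller than their supremum norm would suggest. The comparison of estimates at successive scales follows an idea of Lepskii (1990).

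**4.2. *The size of a correction.*** Let $\lambda=2L/s$, and let $\nu$ be the measure in Lemma 3.3 for $w_0$. For a continuous $b$, define $[b]\ge0$ by

$$[b]^2=\sup_{A\ge1}\frac1{A^2L}\log\int e^{A\lambda|b|}\,d\nu .$$

Then

$$[b]^2\le2\|b\|/s,\qquad [b_1+b_2]\le[b_1]+[b_2]. \tag{4.2.1}$$

The first inequality is immediate. For the second, take $a_i>[b_i]$ and $\theta=a_1/(a_1+a_2)$. Hölder's inequality gives

$$\log\int e^{A\lambda|b_1+b_2|}d\nu\le A^2L\Big(\frac{a_1^2}\theta+\frac{a_2^2}{1-\theta}\Big)=A^2L(a_1+a_2)^2 .$$

If $H$ is a centered Gaussian polynomial with $\operatorname{Var}H(u)\le ak/n$ for all $u$, then

$$P\{[H]^2\le2a+\varepsilon\}\ge1-\sqrt2/L. \tag{4.2.2}$$

Indeed, $\int\exp(nH^2/(4ak))\,d\nu$ has expectation at most $\sqrt2$, so it is at most $L$ with the stated probability. Now use $A\lambda|H|\le2aA^2L+nH^2/(4ak)$.

**4.3. *The estimate.*** Put $\eta_m=2^{-m}$, and let $\bar m$ be the largest $m$ with $\eta_m\ge\varepsilon$. Set $Z_m=T_{w_{\eta_m}}y$, $\Delta_m=Z_m-Z_{m-1}$ and

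$$Z=Z_0+\sum_{m=1}^{\bar m}\Delta_m\,1\{[\Delta_m]\le4\sqrt{\eta_m}\},\qquad W=Z-T_0y .$$

Let $q$ be the first member of a fixed dense sequence in $\mathscr P_k$ for which

$$[W-q]\le\inf_{q'\in\mathscr P_k}[W-q']+\sqrt\varepsilon .$$

Such a member exists by (4.2.1). The estimate is

$$Y^*=T_0y+q\in\mathscr P_k .$$

Each of $\Delta_m$, $W$ and $q$ is a function of the coefficients $\langle y,\chi_j\rangle$, $k\le j<2k$.

**4.4 THEOREM.** *Suppose Assumption 3.1 holds and $k$ is large. For every bounded $f$, with $d=d_k(f)$, the inequality*

$$\|Y^*-f\|\le(1+c\varepsilon)\,s+\frac4{\pi^2}\,d\log_+\frac sd+cd \tag{4.4.1}$$

*holds with probability at least $1-c\varepsilon$. The constant $c$ and the threshold for $k$ are absolute.*

PROOF. Write $f=p+e$ with $p\in\mathscr P_k$ and $\|e\|=d=ts$. Let $m^*$ be the largest $m\le\bar m$ with $\eta_m\ge t$, or 0 if $t>1$. Put $\eta=\eta_{m^*}$ and $T=T_{w_\eta}$. Then

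$$\max\{\varepsilon,\min(t,1)\}\le\eta\le2\max(t,\varepsilon). \tag{4.4.2}$$

We first show that $\Delta_1,\dots,\Delta_{m^*}$ are retained with high probability. The weight function of $-\Delta_m$ is a pair of triangles of height $1/2$, supported on $1\le|z|\le1+2\eta_m$. It annihilates $p$. By (2.3.3) and Lemma 3.2, $\|E\Delta_m\|\le2d$, so $[E\Delta_m]\le2\sqrt t$.

At most $2\eta_mk$ of the weights are nonzero, so $\operatorname{Var}\Delta_m(u)\le\eta_mk/n$. By (4.2.2), for each $1\le m\le m^*$, with probability at least $1-\sqrt2/L$,

$$[\Delta_m]\le2\sqrt t+\sqrt{3\eta_m}\le4\sqrt{\eta_m}.$$

If this holds for all these $m$, then $U=Z-Z_{m^*}$ is a sum of retained terms with $m>m^*$, and

$$[U]\le4\sum_{m>m^*}\sqrt{\eta_m}\le10\sqrt\eta. \tag{4.4.3}$$

Next put $G=T_0\xi$ and $H=(T-T_0)\xi$, so that

$$Z=p+Te+G+H+U. \tag{4.4.4}$$

We have $\operatorname{Var}H(u)\le2(\eta k+1)/n\le3\eta k/n$. Hence $[H]\le3\sqrt\eta$ with probability at least $1-\sqrt2/L$. Since $\bar m\le c\log L$, this bound and (4.4.3) hold together with probability at least $1-c\varepsilon$.

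For $|z|\ge1$, the function $w_\eta$ agrees with the pair of triangles of height 1 and half-width $\eta$ centered at $\pm1$. Changing the weights on $(-1,1)$ changes $Te$ only by a member of $\mathscr P_k$. Thus (2.3.3) and Lemma 3.2 give $d_k(Te)\le3d$. As $p$, $G$ and $T_0y$ belong to $\mathscr P_k$, on the event just described we obtain

$$[W-q]\le\sqrt{6t}+13\sqrt\eta+\sqrt\varepsilon. \tag{4.4.5}$$

Now $Y^*=Z-(W-q)$. By (4.4.4),

$$Y^*-f=Te-e+G+b,\qquad b=H+U-(W-q).$$

For the given $f$, the polynomial $b$ depends only on $\langle\xi,\chi_j\rangle$, $k\le j<2k$, so it is independent of $G$. By (4.4.2), (4.4.3) and (4.4.5), $[b]^2\le c(t+\varepsilon)$ with probability at least $1-c\varepsilon$. Lemma 3.3 with $B=2$ shows that, outside a further event of probability at most $1/L$,

$$\|G+b\|\le s(1+c\varepsilon+[b]^2)\le(1+c\varepsilon)s+cd .$$

Finally, Lemma 3.2, (2.3.2) and (4.4.2) give

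$$\|Te\|\le\Big(1+\frac{2\pi}L\Big)\Big(\frac4{\pi^2}\log\frac1\eta+c\Big)d\le\frac4{\pi^2}\,d\log_+\frac sd+cd.\qquad\square$$

## 5. Lower bounds.

In this section only Assumption 2.2 is made, and $n\ge1$ is arbitrary. The constants, and the threshold for $k$, may depend on $\beta$. We begin with the case of an exact polynomial.

**5.1 LEMMA.** *For large $k$, $R(0)\ge(1-3\varepsilon)s$.*

PROOF. By a theorem of Fejér (1932), there are $k$ nodes in the interval whose Lagrange polynomials satisfy $\sum_jl_j^2\le1$ throughout the interval. Let $f=\sum\theta_jl_j$, with $\theta_j$ independent normal $(0,kL)$, and let $l$ be the vector of the $l_j$. For any sequential design, the posterior law of $\theta$ is normal with precision matrix

$$\Gamma=(kL)^{-1}\mathrm{Id}+\sum_il(u_i)l(u_i)^{\mathsf T}.$$

Its trace is at most $n(1+1/L)$. Hence at least $k/L$ indices have $\Gamma_{jj}\le(1+3/L)n/k$.

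Given the data and $\theta_1,\dots,\theta_{j-1}$, the variable $\theta_j$ is normal with variance at least $1/\Gamma_{jj}$. Put $r=(1-3\varepsilon)s$ and $z=r\sqrt{(1+3/L)n/k}$. The posterior probability that $Y$ is within $r$ of $f$ at all the nodes is then at most

$$(1-P\{|\xi_1|>z\})^{k/L}.$$

Since $z^2/2\le L-3\log L+3$, we have $P\{|\xi_1|>z\}\ge L^{5/2}/(ck)$. The displayed bound therefore tends to 0. For large $k$, some $f\in\mathscr P_k$ has $P_f\{\|Y-f\|\le r\}<\beta$. □

**5.2 THEOREM.** *Put $\gamma=1/\log L$. For large $k$, all $n\ge1$ and all $t\ge0$,*

$$R\big((1+2\gamma)ts\big)\ge(1-c\varepsilon)\,\rho(t)\,s. \tag{5.2.1}$$

*The constant $c$ and the threshold for $k$ depend only on $\beta$.*

The prior in the proof has three features. The perturbations have random positions, which makes their average information independent of the design. Most cells have no perturbation; this intermediate hypothesis controls sequential sampling, as in Hoeffding (1960). Finally, the amplitudes are continuously distributed, which avoids a relative loss of order $L^{-1/2}$.

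PROOF. If $t<1/L$, then $\rho(t)\le1+c\varepsilon$ by Lemma 2.4, and Lemma 5.1 applies. Assume from now on that $t\ge1/L$.

*Step 1. One perturbation.* With $\varphi$ from Lemma 2.5, put

$$\psi(u)=\varphi\big((1-1/L)u\big)\left(\frac{\sin(\pi u/2L)}{\pi u/2L}\right)^2 .$$

This function is even and integrable. Its Fourier transform is continuous and supported in $[-\pi,\pi]$, so it vanishes at $\pm\pi$. Since $1+t\le2tL$,

$$|\psi(u)|\le ctL^3/u^2. \tag{5.2.2}$$

Let $h_0=(|\psi|-t)_+\operatorname{sign}\psi$. Then $|h_0-\psi|\le t$ and $\int h_0^2\le(1-1/L)^{-1}<1+2/L$. For large $k$, $h_0$ vanishes outside $(-L^2,L^2)$.

Set $h=(1-\zeta)h_0+\zeta(\psi+t)$, where $\zeta$ is continuous, $0\le\zeta\le1$ and $\zeta(0)=1$. If the support of $\zeta$ is a sufficiently short interval, then

$$h(0)=\rho(t),\qquad|h-\psi|\le t,\qquad\int h^2\le1+2/L,\qquad h(u)=0\ \text{ for }|u|\ge L^2. \tag{5.2.3}$$

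*Step 2. The prior.* Divide $[0,k]$ into $N=\lfloor k/L^3\rfloor$ cells of equal length $D\ge L^3$. The core of a cell is what remains after removing a length $L^2$ from each end.

Independently of the others, let cell $j$ be active with probability $1/L$. For an active cell, choose $\tau_j$ uniformly in its core and, independently, $a_j$ uniformly in $[-1-\gamma,1+\gamma]$. Put $\kappa=1-(6+2/\beta)\varepsilon$ and

$$f(u)=\kappa s\sum_{j\text{ active}}a_j\,h(u-\tau_j).$$

To bound $d_k(f)$, consider

$$p(u)=\kappa s\sum_{j\text{ active}}a_j\sum_{m\in\mathbb Z}\big[\psi(u-\tau_j+2km)+\psi(u+\tau_j+2km)\big].$$

This function is even and has period $2k$. Its Fourier coefficients vanish at all frequencies of absolute value at least $\pi$. Hence $p\in\mathscr P_k$.

Extend the cells to a tiling of the line. The centers $\pm\tau_j+2km$ lie in the cores of distinct cells. At a point $u\in[0,k]$, by (5.2.2), the absolute values of the translates of $\psi$ centered outside the cell of $u$ sum to at most

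$$ctL^3\sum_{m\ge0}(L^2+mD)^{-2}\le ct/L .$$

Together with (5.2.3), this gives, for large $k$,

$$d_k(f)\le\|f-p\|\le(1+\gamma)(1+c/L)ts\le(1+2\gamma)ts .$$

Put $r=(1-1/L)\kappa\rho(t)s$. It suffices to derive a contradiction from the assumption that some procedure has $P_f\{\|Y-f\|\le r\}\ge\beta$ for all these $f$. From now on, probabilities refer to the joint law of the prior and the data.

*Step 3. Changing one cell.* Call cell $j$ missed if it is active and

$$|Y(\tau_j)-\kappa\rho(t)s\,a_j|>r .$$

Let $S$ be the event that no cell is missed, so that $P(S)\ge\beta$. Let $S_j$ be the event that cell $j$, and no other, is missed. The $S_j$ are disjoint.

For $\tau$ in any core, put

$$g_i=\kappa s\,h(u_i-\tau),\qquad M=\sum_{i=1}^ng_i\xi_i,\qquad I=\sum_{i=1}^ng_i^2,\qquad X=(|M|-\gamma I)_+ .$$

Fix the states of all cells other than $j$. Consider the likelihood ratio of the data when cell $j$ has parameters $(\tau,a)$ against the data when it is inactive. Under the latter law this ratio equals $\exp(aM-a^2I/2)$. The formula is valid for sequential designs, since each $u_i$ is determined by the earlier data.

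Let $a_0$ maximize $aM-a^2I/2$ on $[-\gamma,\gamma]$. The maximum is nonnegative and $|M-a_0I|=X$. Expanding about $a_0$ gives

$$aM-a^2I/2\ge-X-I/2\qquad\text{for }|a-a_0|\le1. \tag{5.2.4}$$

All these $a$ lie in the support of the prior.

Given the data and $\tau$, the amplitudes for which cell $j$ would not be missed form an interval of length $2-2/L$. Thus the amplitudes with $|a-a_0|\le1$ for which it would be missed have Lebesgue measure at least $2/L$. Their prior probability is at least $1/(2L)$. Given the data, whether the other cells are missed does not depend on the state of cell $j$. The prior odds that cell $j$ is active are at least $1/L$. Therefore

$$P(S_j)\ge\frac1{2L^2}\,E\Big[1_{S\cap\{j\text{ inactive}\}}\ \frac1{D-2L^2}\int_{\text{core }j}e^{-X-I/2}\,d\tau\Big].$$

Now let $\tau$ be uniform on the union of the cores, independently of everything else. Let $A$ be the event that $S$ occurs and the cell of $\tau$ is inactive. Summing over $j$ gives

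$$1\ge\frac N{2L^2}\,E\big[1_A\,e^{-X-I/2}\big],\qquad P(A)\ge P(S)-\frac1L\ge\frac\beta2. \tag{5.2.5}$$

*Step 4. The average information.* The cores have total length at least $k(1-2/L)$. Whatever the design points are, (5.2.3) shows that the average of $I$ over $\tau$ is at most

$$\frac{n\kappa^2s^2(1+2/L)}{k(1-2/L)}\le2\kappa^2L+c .$$

Since $A\subset S$ and $S$ does not depend on $\tau$,

$$E[I/2\mid A]\le\frac{P(S)}{P(S)-1/L}\,(\kappa^2L+c)\le\kappa^2L+c. \tag{5.2.6}$$

Successive conditioning shows that $\exp(\pm2\gamma M-2\gamma^2I)$ has expectation 1 for each sign. Hence $P\{X>x\}\le2e^{-2\gamma x}$ for $x>0$. It follows that $EX\le1/\gamma=\log L$, and

$$E[X\mid A]\le(2/\beta)\log L. \tag{5.2.7}$$

Apply Jensen's inequality, conditionally on $A$, in (5.2.5) and take logarithms. Since $\log N\ge L-3\log L-c$, relations (5.2.6) and (5.2.7) yield

$$0\ge(1-\kappa^2)L-(5+2/\beta)\log L-c .$$

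But $(1-\kappa^2)L\ge(1-\kappa)L=(6+2/\beta)\log L$. So $\log L\le c$, which is false for large $k$. □

**5.3 REMARK.** The value $R(\delta)$ does not change if $f$ is restricted to polynomials of unrestricted degree. Indeed, a continuous $f$ with $d_k(f)\le\delta$ is a uniform limit of polynomials with the same property. For fixed $n$, the corresponding laws of the data converge in total variation, so a bound on the quantile passes to the limit. Thus analyticity of $f$, without a quantitative bound, does not help.

## 6. The minimax error and the best factor.

**6.1 THEOREM.** *Suppose Assumption 2.2 holds, $\beta\in(0,1)$ is fixed and $n\ge k\log k$.*

(i) *For every fixed $t\ge0$, $R(ts)/s\to\rho(t)$ as $k\to\infty$, uniformly in $n$.*

(ii) *For large $k$ and all $\delta\ge0$,*

$$\Big|R(\delta)-s-\frac4{\pi^2}\,\delta\log_+\frac s\delta\Big|\le c(\delta+\varepsilon s), \tag{6.1.1}$$

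*with $c$ depending only on $\beta$. The upper bound in (6.1.1) is attained for all $\delta$ by the estimate $Y^*\in\mathscr P_k$ of Section 4.3.*

PROOF. The function $\rho$ is continuous, by concavity and Lemma 2.4. Part (i) follows from Theorem 5.2 and from Theorem 3.4 with $w$ nearly minimizing $t\Lambda(w)+v(w)$.

If $c\ge1$, the right-hand side of (4.4.1) increases with $d$. This gives the upper bound in (ii).

For the lower bound, put $t=\delta/s$. If $t\le1/L$ or $t\ge1$, then $t\log_+(1/t)\le\varepsilon$, and Lemma 5.1 suffices. Otherwise $\gamma\log(1/t)\le1$, so $t'=t/(1+2\gamma)$ satisfies

$$t'\log(1/t')\ge(1-2\gamma)\,t\log(1/t)\ge t\log(1/t)-2t .$$

Apply Theorem 5.2 and Lemma 2.4 at $t'$, noting that $\rho(t')\le\rho(1)$. □

**6.2 THEOREM.** *Under the assumptions of Theorem 6.1, let $C^*(v)$ be the infimum of the numbers $C\ge0$ for which some procedure satisfies (1.1).*

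(i) *For every fixed $v>1$, $C^*(v)\to1+\Phi(v)$ as $k\to\infty$.*

(ii) *There is an absolute constant $c_0$ such that, for large $k$ and $c_0\varepsilon\le v-1\le1$,*

$$\Big|C^*(v)-\frac4{\pi^2}\log\frac1{v-1}\Big|\le c, \tag{6.2.1}$$

*with $c$ depending only on $\beta$. The upper bound is attained for all these $v$ by $Y^*$.*

(iii) *For every fixed $a\ge c_0$,*

$$C^*(1+a\varepsilon)=\frac4{\pi^2}(\log\log k-\log\log\log k)+O(1). \tag{6.2.2}$$

*The right-hand side is also a lower bound for $C^*(v)$ at every smaller $v$.*

PROOF. Inequality (1.1) implies

$$Ct+v\ge R(ts)/s\qquad\text{for every }t>0. \tag{6.2.3}$$

(i) The convex function $\Phi$ is continuous on $(1,\infty)$. We can therefore choose $w\in\mathscr W$ with $v(w)<v$ and $\Lambda(w)$ arbitrarily close to $\Phi(v)$. Theorem 3.4 gives $\limsup C^*(v)\le1+\Phi(v)$.

Conversely, let $-\mu\le0$ be a subgradient of $\Phi$ at $v$. Take $\theta>0$ and $t=1/(\mu+\theta)$. Then

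$$\frac{J(t)-v}t\ge\inf_{v'>1}\{\Phi(v')+(\mu+\theta)(v'-v)\}\ge\Phi(v)-\theta v .$$

By (6.2.3) and Theorem 6.1(i), $\liminf C^*(v)\ge1+\Phi(v)-\theta v$. Let $\theta\to0$.

(ii) For the lower bound, use (6.2.3) and (6.1.1) with $t=v-1$. For the upper bound, put $z=(v-1)/2$. For all $t\ge0$,

$$t\log_+(1/t)\le t\log(1/z)+z .$$

Hence Theorem 4.4 gives

$$Q_\beta\|Y^*-f\|\le\Big(\frac4{\pi^2}\log\frac1z+c\Big)d_k(f)+(1+c\varepsilon+z)\,s .$$

The last coefficient is at most $v$ if $c_0$ is large enough.

(iii) This follows from (ii) and the monotonicity of $C^*$. □

**6.3 REMARK.** The reduction from $\log k$ to $\log\log k$ requires more than $k$ design points. Suppose all observations are taken at $k$ fixed nodes with Lebesgue constant $\Lambda>1$. Choose $p\in\mathscr P_k$ with $|p|\le\delta$ at the nodes and $p(x_0)=\Lambda\delta$ at some $x_0$. Choose a continuous $e$ with $\|e\|\le\delta$, $e=-p$ at the nodes and $e(x_0)=\delta$. The functions $\pm(p+e)$ give the same law to the data. For $\beta>1/2$, every estimate therefore has $Q_\beta\|Y-f\|\ge(1+\Lambda)\delta$ at one of them. Letting $\delta\to\infty$ gives $C\ge1+\Lambda$ in (1.1). In particular, Fabian's factor is exact for his design when $k\ge3$ and $\beta>1/2$.

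For estimates in $\mathscr P_k$ based on a nonrandom design, the reduction also requires nonlinearity. If such an estimate is linear and satisfies (1.1), scaling $f$ shows that its mean is a projection $\Pi$ of $C[0,1]$ on $\mathscr P_k$, and that $C\ge\|\Pi\|-1$. By the Kharshiladze–Lozinski theorem, every such projection, interpolation included, has norm at least a positive constant times $\log k$ [see Cheney (1982), Chapter 6].
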